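\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,cite,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Tl}{\underline{T}}
\newcommand{\Tu}{\overline{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\done}{\hfill$\blacksquare$}
\allowdisplaybreaks

\title{Thermostatic Loads under Recurrent Contingencies:\\ When Deterministic Frequency Control Desynchronizes Identical Loads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deterministic frequency control is expected to synchronize identical thermostatically controlled loads (TCLs). We ask what the threshold scheme of Kasis and Lestas does to such loads when contingencies keep arriving. We study the closed loop with any number of loads, assuming a common threshold, small aggregate power, cycles that are slow relative to the grid, and separated random contingencies that each cause one brief frequency excursion. An explicit exponent $\lambda$ decides the outcome. If $\lambda<0$, the loads synchronize almost surely from every initial condition. This is always the case when under- and over-frequency contingencies are equally frequent. If $\lambda>0$, the contingencies disperse the loads from almost every initial condition. For cycle rate $\eta\to0$, at least $1/\eta$ loads and almost every initial condition, the mean-square frequency deviation between contingencies is $\eta^{1+\nu+o(1)}$. We characterize $\nu\in[0,1]$ and show that it is positive exactly when $\lambda$ is. For loads that cool faster than they warm, removing the over-frequency response gives $\nu=1$, with no randomization, timers or heterogeneity.
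\end{abstract}

\section{Introduction}

\textbf{Motivation and literature review:}
Refrigerators and similar appliances can support the grid frequency by shifting their on/off cycles \cite{short}. They all observe the same frequency, so a deterministic response may align their cycles and produce large swings in demand \cite{angeli}. The remedies in the literature include randomized switching \cite{angeli,tindemans}, protocols that add timers or memory to each load \cite{sinitsyn,bendtsen}, and reliance on differences between appliances, which is studied numerically in \cite{webborn}.

Kasis and Lestas \cite{kl} proposed a deterministic scheme in which a load switches as soon as the frequency crosses a threshold. Their analysis takes the uncontrollable demand to be constant and the period ratios to be irrational. It treats frequency-triggered switching as a perturbation to be bounded, and relies on the unequal periods to separate the loads.

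In service, the scheme is triggered again and again. This raises a question about the switching rule itself: \emph{does its repeated use draw the loads together or push them apart?} The question is sharpest for identical loads, which have no other means of separating.

Common random inputs can have either effect on uncoupled oscillators. For Poisson impulses, this was derived by phase reduction and observed in experiments \cite{nakao,arai}. Baxendale and Stroock \cite{bs} related the distance between two trajectories of a stochastic flow to its moment Lyapunov function. Homburg and Kalle \cite{hk} analyzed the transition for a family of random affine maps. The closest rigorous result is that of Goverse, Homburg and Lamb \cite{ghl}, for smooth circle endomorphisms with independent additive noise. They show that the sign of the Lyapunov exponent decides synchronization, and they obtain a power law for the distance between trajectories when its exponent is below $1/2$. We borrow from \cite{bs,ghl} the construction of Lyapunov functions from eigenfunctions of a weighted transition operator.

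\textbf{Contribution:}
We answer the question for the closed loop of \cite{kl}, with slow identical loads of small aggregate power and the random contingencies of Section~\ref{s:grid}.
\begin{enumerate}[(i)]
\item We give a closed-form exponent whose sign separates almost sure synchronization from dispersion. For the rule of \cite{kl} it is negative whenever the two kinds of contingency are equally frequent, whatever the duty cycle.
\item We determine the power laws for the fraction of pairs of loads that switch nearly together, and for the frequency fluctuations between contingencies. The upper bounds hold for almost every initial condition.
\item For loads that cool faster than they warm, we show that a one-sided version of the rule attains the largest possible exponent in these laws.
\item We show that the lower bound on clustering persists for slightly unequal periods, including those admitted in \cite{kl}.
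\end{enumerate}
The theorems of \cite{bs,hk,ghl} do not apply here. The maps fold the circle and are discontinuous, and the feedback makes the switching times depend on all the loads. Our estimates are uniform in the number of loads. They cover the whole range of exponents, including saturation at $1$, with an arbitrarily small loss in the exponent.

\textbf{Paper structure:}
Sections~\ref{s:not}--\ref{s:tcl} fix the notation and the models of the grid and the loads. Section~\ref{s:main} describes the control scheme and contains the main results. Section~\ref{s:ex} works out an example and Section~\ref{s:con} concludes. All proofs are in the appendix.

\section{Notation}\label{s:not}

We write $\mathbb{T}=\mathbb{R}/\mathbb{Z}$, and $\|x\|$ for the distance from $x$ to the nearest integer. The norm of $L^2(\mathbb{T})$ is $\|\cdot\|_2$, and $(x)_+=\max(x,0)$. Probability and expectation are denoted by $\Prb$ and $\E$, with $\E[X;E]=\E[X\one_E]$. The positive constants $c,C$, and those in $O(\cdot)$, may change between occurrences. They may depend on the fixed model data and on chosen exponents. They never depend on the number of loads $N$, the cycle rate $\eta$, the time, the scale $y$ or the initial condition.

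\section{Power system model}\label{s:grid}

As in \cite{kl}, the swing equation and the generation dynamics form a linear system
\begin{equation}\label{e:grid}
\dot z=Az+B(p^L+d^s),\qquad \omega=z_1 .
\end{equation}
Here $\omega$ is the frequency deviation, $p^L$ the net uncontrollable demand and $d^s$ the aggregate TCL demand. Let $G$ and $g$ be the transfer function and the impulse response of \eqref{e:grid}. Put $\Phi(t)=-\int_0^tg$ for $t\ge0$, and $\Phi(t)=0$ for $t<0$. At time $0$ the grid is at the equilibrium for its initial demand.

\begin{assumption}\label{a:grid}
$A$ is Hurwitz, $G(0)=0$ and $G'(0)\ne0$.
\end{assumption}

The first two conditions are those of \cite{kl}, and they make $\Phi$ decay exponentially. The third holds for the usual secondary control with a single integrator.

\subsection{Contingencies}

Let $1/\eta$ be the period of the loads, and fix $a>0$, $b\ge0$ and $P>0$. Contingencies occur at times $\tau_1<\tau_2<\dots$, where
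\[
\tau_0=0,\qquad t_n=\tau_n+\eta^{-1/2},\qquad \tau_{n+1}=t_n+U_{n+1}/\eta .
\]
At time $\tau_n$, $n\ge1$, the demand $p^L$ jumps by $-\xi_nP$, which adds $\xi_nP\Phi(t-\tau_n)$ to the frequency. The variables $U_n$ are exponential with rate $a+b$. The signs $\xi_n\in\{-1,+1\}$ equal $-1$ with probability $a/(a+b)$. All these variables are independent, and $\mathcal{F}_n$ is generated by those with index at most $n$.

Thus, for small $\eta$, there are about $a$ under-frequency and $b$ over-frequency contingencies per load period. Each is followed by a recovery time $\eta^{-1/2}$, which is long for the grid and short for the loads. We call $Q_n=[t_n,\tau_{n+1}]$ a \emph{quiet interval}. Let $\omega^1>0$ be the frequency threshold of the loads.

\begin{assumption}\label{a:exc}
The equation $P|\Phi(t)|=\omega^1$ has exactly two solutions $\underline t<\overline t$. They satisfy $\Phi(\underline t)>0$ and $\Phi'(\underline t)>0>\Phi'(\overline t)$.
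\end{assumption}

In words, a contingency takes the frequency across the threshold once, and the recovery does not reach the opposite threshold.

\section{Thermostatically controlled loads}\label{s:tcl}

There are $N$ identical cooling loads with temperatures $T_j$ and switch states $\sigma_j\in\{0,1\}$. Their demand is $d^s=(\Gamma/N)\sum_j\sigma_j$, and
\begin{equation}\label{e:temp}
\dot T_j=\begin{cases}k(\hat T-T_j),&\sigma_j=0,\\ -k(T_j-\check T),&\sigma_j=1.\end{cases}
\end{equation}
The thermostat switches a load on at $\Tu$ and off at $\Tl$, where $\check T<\Tl<\Tu<\hat T$. Initial temperatures lie in $[\Tl,\Tu]$. A load is \emph{free} while only its thermostat acts on it.

\subsection{Periods and phases}

The ratio of the cooling speed to the warming speed is
\[
r(T)=\frac{T-\check T}{\hat T-T},
\]
and $r'>0$. A free load has period $\kappa/k$, where $\kappa=\ln(r(\Tu)/r(\Tl))$. We take $k=\kappa\eta$ and regard $\eta$ as small, with all temperature parameters fixed.

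The state of a load is described by its \emph{phase} $\theta\in\mathbb{T}$, which advances at rate $\eta$ when the load is free. The load is on for $\theta\in[0,\alpha)$ and off for $\theta\in[\alpha,1)$, where $\alpha$ is the duty cycle. On these two arcs its temperature $T(\theta)$ has derivative $-v(T)$ and $u(T)$ respectively, where
\[
v(T)=\kappa(T-\check T),\qquad u(T)=\kappa(\hat T-T).
\]
Let $R$ exchange the two phases that have the same temperature. Then
\begin{equation}\label{e:R}
R'=-r\ \text{ on }(0,\alpha),\qquad R'=-1/r\ \text{ on }(\alpha,1),
\end{equation}
and $R''\ge c$ on each arc. So if two nearby loads are switched at the same instant, their phase difference changes by a factor close to $r$ or $1/r$. This is the mechanism behind all the results below.

\section{Frequency control of thermostatic loads}\label{s:main}

\subsection{Frequency control scheme}

Fix a guard band $0<\epsilon<(\Tu-\Tl)/2$. The scheme of \cite{kl} adds two rules to the thermostat:
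\begin{subequations}\label{e:rule}
\begin{align}
&\text{switch off if }\omega\le-\omega^1\text{ and }T_j\le\Tu-\epsilon,\label{e:off}\\
&\text{switch on if }\omega\ge\omega^1\text{ and }T_j\ge\Tl+\epsilon.\label{e:on}
\end{align}
\end{subequations}
We call \eqref{e:rule} the \emph{two-sided rule} and \eqref{e:off} alone the \emph{one-sided rule}. Results apply to both unless one is named.

The phases on which \eqref{e:off} and \eqref{e:on} act form arcs $S_-=[\theta_-,\alpha)$ and $S_+=[\theta_+,1)$. For the one-sided rule we put $S_+=\emptyset$. For each sign $\xi$, define
\[
K_\xi(\theta)=\begin{cases}R\theta,&\theta\in S_\xi,\\ \theta,&\theta\notin S_\xi,\end{cases}
\]
together with $J_\xi=|K_\xi'|$ and $\Delta_\xi=R\theta_\xi-\theta_\xi$.

\begin{assumption}\label{a:guard}
A free load spends more than half of its period below $\Tu-\epsilon$, that is, $\Delta_->1/2$.
\end{assumption}

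This holds for all sufficiently small $\epsilon$. Assumptions~\ref{a:grid}--\ref{a:guard} are in force from now on.

\subsection{Analysis of solutions}

Let $\theta_j^n$ be the phase of load $j$ at time $t_n$. The next lemma describes the effect of one contingency in closed loop.

\begin{lemma}\label{l:red}
There is $\Gamma_0>0$, depending only on \eqref{e:grid}, $P$ and $\omega^1$, such that the following holds for $\Gamma\le\Gamma_0$, all $N$ and all sufficiently small $\eta$. The set $\{t:|\omega(t)|\ge\omega^1\}$ consists of one interval per contingency. Write $(U,\xi)=(U_{n+1},\xi_{n+1})$, and let $[t_n+W/\eta,\,t_n+W^+/\eta]$ be the corresponding interval.
\begin{enumerate}[(i)]
\item $U\le W\le W^+\le U+C\eta$. Given $\mathcal{F}_n$ and $\xi$, each of $W$ and $W^+$ has a density modulo $1$ bounded by $C$.
\item Almost surely,
\begin{equation}\label{e:step}
\theta_j^{n+1}=K_\xi(\theta_j^n+W)+\ell+\chi_j\Delta_\xi ,
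\end{equation}
where $\ell=U+\sqrt\eta-W\in[0,\sqrt\eta]$. Here $\chi_j=1$ if $S_\xi\neq\emptyset$ and the arc from $\theta_j^n+W$ to $\theta_j^n+W^+$ contains $\theta_\xi$, and $\chi_j=0$ otherwise.
\end{enumerate}
\end{lemma}

We decrease $\Gamma_0$ so that $\Gamma_0\int_0^\infty|g|<\omega^1$, and fix $\Gamma\in(0,\Gamma_0]$ for the rest of the paper. Design condition~1 of \cite{kl} is then satisfied.

\subsection{Expansion rates}

On $[\Tl,\Tu]$ define
\[
\beta(T)=\frac{a\one_{T\le\Tu-\epsilon}}{v(T)}-\frac{b\one_{T\ge\Tl+\epsilon}}{u(T)},
\]
with the second term omitted for the one-sided rule. Let $F$ be the multiple of $\exp\int_{\Tl}^T\beta$ that satisfies $\int_{\Tl}^{\Tu}F\,(1/u+1/v)\,dT=1$. The Lyapunov exponent of the scheme is
\begin{equation}\label{e:lambda}
\lambda=F(\Tu)\ln r(\Tu)-F(\Tl)\ln r(\Tl)-\kappa .
\end{equation}
Finer information is carried by the operators
\[
(\mathcal{P}_sh)(\theta)=\E\big[J_\xi(\theta+U)^{-s}\,h(K_\xi(\theta+U))\big],\quad s\in\mathbb{R},
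\]
where $(U,\xi)$ is distributed as $(U_1,\xi_1)$.

\begin{lemma}\label{l:op}
Each $\mathcal{P}_s$ has a strictly positive Lipschitz eigenfunction $h_s$, unique up to scaling. Denote its eigenvalue by $e^{\Lambda(s)}$. Then $\Lambda$ is strictly convex, $\Lambda(0)=0$ and $\Lambda'(0)=-\lambda/(a+b)$.
\end{lemma}

We define the \emph{dispersion exponent}
\begin{equation}\label{e:nu}
\nu=\max\{s\in[0,1]:\Lambda(s)\le0\}.
\end{equation}
By Lemma~\ref{l:op}, $\nu>0$ if and only if $\lambda>0$. Moreover, $\Lambda<0$ on $(0,\nu)$ and $\Lambda>0$ on $(\nu,1]$. Neither $\lambda$ nor $\nu$ depends on the grid, $\Gamma$, $N$ or $\eta$.

\begin{proposition}\label{p:sign}
The following hold.
\begin{enumerate}[(i)]
\item For the two-sided rule with $a=b$, we have $\lambda<0$.
\item For the one-sided rule with $r(\Tl)\ge1$, we have $\nu=1$.
\item For the two-sided rule, fix $s\in[0,1]$ and suppose that
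\[
\Psi_s=(r-1)(a-b\,r^{1+s})
\]
has no zero on $[\Tl,\Tu]$. Let $\epsilon$ be sufficiently small. If $s=0$, then $\lambda$ has the sign of $\Psi_0$. If $s>0$, then $\nu\ge s$ when $\Psi_s>0$, and $\nu<s$ when $\Psi_s<0$.
\end{enumerate}
\end{proposition}

The intuition for (i) is that a contingency is more likely to find a load in the slow part of its cycle, and switching from the slow part to the fast part compresses phase differences. By (iii), when $r>1$ is nearly constant and $\epsilon$ is small, $\nu$ is close to $\ln(a/b)/\ln r-1$, truncated to $[0,1]$. There are thus two transitions, near $a/b=r$ and near $a/b=r^2$.

\subsection{Performance analysis}

Our first main result is that a negative exponent forces global synchronization.

\begin{theorem}\label{t:sync}
Suppose that $\lambda<0$. There is $\eta_0>0$ such that, for $\eta\le\eta_0$, every $N$ and every initial state of the loads, $\max_{i,j}\|\theta_i^n-\theta_j^n\|$ almost surely tends to zero exponentially in $n$.
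\end{theorem}

To describe the other regimes, let
\[
\Pi_m(y)=N^{-2}\,\big|\{(i,j):\|\theta_i^m-\theta_j^m\|\le y\}\big|
\]
and $\overline\Pi_n(y)=n^{-1}\sum_{m=1}^n\E\,\Pi_m(y)$. During $Q_m$, the loads in a pair counted by $\Pi_m(y)$ switch within a fraction $y$ of a period of each other.

\begin{theorem}\label{t:pairs}
For every $\zeta>0$ there are $\eta_0,c,C>0$ such that, for $\eta\le\eta_0$, every $N$ and every $y\in(0,1/2]$,
\begin{align}
\liminf_{n\to\infty}\overline\Pi_n(y)&\ge c\,y^{\nu+\zeta},\label{e:pl}\\
\limsup_{n\to\infty}\overline\Pi_n(y)&\le C\,y^{\nu-\zeta}+1/N.\label{e:pu}
\end{align}
The lower bound holds for all initial phases, and the upper bound for Lebesgue almost all initial phases.
\end{theorem}

The constant in \eqref{e:pu} does not depend on the initial phases. When $\lambda>0$, the scheme therefore breaks up almost every initial cluster, however tight. Some initial conditions must be excluded, since loads in exactly the same state never separate.

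We now turn to the effect on the grid. The mean-square frequency deviation over the quiet intervals is
\[
\mathcal{V}_n=\frac{\sum_{m=1}^n\E\int_{Q_m}\omega(t)^2\,dt}{\sum_{m=1}^n\E\,|Q_m|}.
\]
The recovery times are left out, so $\mathcal{V}_n$ measures the fluctuations that the loads themselves create.

\begin{theorem}\label{t:var}
For every $\zeta>0$ there are $\eta_0,c,C>0$ such that, for $\eta\le\eta_0$ and every $N$,
\begin{align*}
\liminf_{n\to\infty}\mathcal{V}_n&\ge c\,\eta^{1+\nu+\zeta},\\
\limsup_{n\to\infty}\mathcal{V}_n&\le C\,(\eta^{1+\nu-\zeta}+\eta/N).
\end{align*}
The lower bound holds for all initial phases, and the upper bound for Lebesgue almost all initial phases.
\end{theorem}

For $N\ge1/\eta$ the long-run value is thus $\eta^{1+\nu+o(1)}$. The order $\eta$ corresponds to one large frequency transient at each collective switching. The order $\eta^2$ corresponds to a demand that varies smoothly over the cycle. Combining Proposition~\ref{p:sign}(i),(ii) with Theorems~\ref{t:sync} and~\ref{t:var} gives a design rule.

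\begin{corollary}\label{c:design}
Let $a=b$, $r(\Tl)\ge1$ and $N\ge1/\eta$, with $\eta$ sufficiently small. Under the two-sided rule the loads synchronize almost surely. For almost all initial phases, every limit point of $\mathcal{V}_n$ is $\eta^{1+o(1)}$ under the two-sided rule and $\eta^{2+o(1)}$ under the one-sided rule, as $\eta\to0$.
\end{corollary}

The one-sided rule still responds instantly to a loss of generation and keeps the temperatures within their bounds. Its cost is that it gives no support at high frequency.

Finally, clustering does not require exactly equal periods.

\begin{proposition}\label{p:het}
Let load $j$ have coefficient $f_jk$ in \eqref{e:temp}, where $1\le f_j\le1+\mu$. For every $\zeta>0$ there are $\eta_0,\mu_0,c>0$ such that \eqref{e:pl} holds whenever $\eta\le\eta_0$, $0<\mu\le\mu_0$ and $\mu\le y\le1/2$, for all $N$ and all initial phases.
\end{proposition}

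The ratios $f_i/f_j$ may all be irrational, as required in \cite{kl}. Without contingencies, the long-run fraction of pairs within phase distance $\mu$ is then at most $2\mu+1/N$. With $a=b$ and the two-sided rule, it is at least $c\mu^\zeta$. This does not conflict with \cite{kl}, where $p^L$ is constant.

\begin{remark}\label{r:scope}
The guard band is fixed before $\eta$ is taken small, so no load switches twice during one excursion. Longer excursions, in which loads cycle repeatedly inside the guard band, are not covered. We do not compute $\Gamma_0$ or $\eta_0$, and the upper bounds are proved only for identical loads.
\end{remark}

\section{Example}\label{s:ex}

Consider the normalized grid $\dot\omega=-2\omega+p^M-p^L-d^s$, $\dot p^M=-\omega$. Here $G(s)=-s/(s+1)^2$ and $\Phi(t)=te^{-t}$, so Assumptions~\ref{a:grid} and~\ref{a:exc} hold whenever $P>e\,\omega^1$.

Take refrigerators with $\Tl=2$, $\Tu=7$, $\hat T=20$ and $\check T=-44$, in degrees Celsius. Their duty cycle is about $0.24$, and $r$ ranges from $23/9$ to $51/13$. Table~\ref{tab} lists the conclusions of Proposition~\ref{p:sign} and Theorem~\ref{t:var}. The entries are analytic and do not rest on simulation.

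\begin{table}[t]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
Rule & $a/b$ & Exponents & Long-run $\mathcal{V}_n$\\ \hline\hline
two-sided & $\le2.55$ & $\lambda<0$, $\nu=0$ & $\eta^{1+o(1)}$\\ \hline
two-sided & $5$ & $0.17\le\nu<0.72$ & $\eta^{1+\nu+o(1)}$\\ \hline
two-sided & $\ge15.4$ & $\nu=1$ & $\eta^{2+o(1)}$\\ \hline
one-sided & any & $\nu=1$ & $\eta^{2+o(1)}$\\ \hline
\end{tabular}
\caption{Regimes of the example for sufficiently small $\epsilon$, $N\ge1/\eta$ and almost all initial phases.}
\label{tab}
\end{table}

\section{Conclusion}\label{s:con}

For slow identical loads of small aggregate power under brief random contingencies, a deterministic threshold rule can either create synchronization or remove it. The sign of \eqref{e:lambda} separates the two cases, and the exponent \eqref{e:nu} gives the size of the resulting frequency fluctuations. A symmetric response to symmetric contingencies synchronizes the loads. For loads that cool faster than they warm, responding only to low frequency disperses them. Long excursions, distributed thresholds and upper bounds for unequal periods remain open.

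\appendix

\emph{Proof of Lemma~\ref{l:red}:}
Solutions exist on each interval of constant $p^L$ by \cite[Lemma~1]{kl}. Condition on $\mathcal{F}_n$, write $\tau=\tau_{n+1}$ and take $\xi=-1$. The other sign is symmetric, except that under the one-sided rule the loads simply remain free. From $t_n$ until $\tau_{n+2}$,
\[
\omega(t)=-P\Phi(t-\tau)+w(t),
\]
where $w$ is the response to the loads and to the earlier contingencies. We have $0\le d^s\le\Gamma$, the functions $g,g',\Phi$ decay exponentially, and contingencies are at least $\eta^{-1/2}$ apart. Hence $|w|$ and the Lipschitz constant of $w$ are at most $L=C\Gamma+o(1)$ as $\eta\to0$, whatever the loads do. This $C$ depends only on the grid.

Choose small disjoint intervals around $\underline t$ and $\overline t$ on which $P|\Phi'|\ge m>0$. Outside them, $P|\Phi|$ is bounded away from $\omega^1$. For small $L$, it follows that $|\omega|\ge\omega^1$ exactly on an interval $[o,e]$, with $o-\tau$ in the first chosen interval and $e-\tau$ in the second. Before $\tau_1$ we have $|\omega|\le L<\omega^1$. This proves the first claim and the inequalities in (i).

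The excursion lasts a fraction $O(\eta)$ of a period. Loads in $S_-$ at time $o$ are reflected by $R$. Loads that reach $\theta_-$ during the excursion jump by $\Delta_-$. Either kind is then off at a temperature at most $\Tu-\epsilon$, and stays off for a fraction of a period that is bounded below. All other loads remain free. This gives \eqref{e:step}, unless a load is exactly at an endpoint of $S_-$ at time $o$ or $e$. Such ties have probability zero by the density bounds, which we prove next.

Compare two arrival times with $|\tau-\tau'|\le1/2$, and use $\delta$ for differences between the two cases. Until the onset, $w$ coincides with a function that does not depend on the arrival time. Subtracting the two equations $\omega=-\omega^1$ at the onsets gives
\[
m|\delta o-\delta\tau|\le L|\delta o| .
\]

For the end of the excursion, let $w(t;o)$ be the value of $w(t)$ when the frequency condition in \eqref{e:off} is taken to hold from time $o$ onward. Suppose that $o<o'$, and consider times up to $o+C$. If the free trajectory of a load does not meet $S_-$ during $[o,o']$, the load behaves identically in the two cases. If it does, then in both cases the load is off from $o'$ onward. So the switch states differ only on $[o,o']$, and
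\[
|w(t;o)-w(t;o')|\le\Gamma\sup|g|\,|\delta o| .
\]
Subtracting the two equations at the ends gives
\[
m|\delta e-\delta\tau|\le L|\delta e|+\Gamma\sup|g|\,|\delta o| .
\]

For small $\Gamma$ and $\eta$, both $\delta o/\delta\tau$ and $\delta e/\delta\tau$ therefore lie in $[1/2,2]$. Thus $W$ and $W^+$ are increasing bi-Lipschitz functions of $U$ that differ from $U$ by $O(\eta)$. Their densities at $w\ge0$ are at most $Ce^{-(a+b)w}$. Summing over integer translates completes the proof. \done

\medskip
\emph{Proof of Lemma~\ref{l:op}:}
Modulo $1$, the variable $U$ has a density of bounded variation whose extreme values have ratio $e^{a+b}$. Hence $\mathcal{P}_s$ maps bounded functions to Lipschitz functions, and $\max\mathcal{P}_sh\le e^{a+b}\min\mathcal{P}_sh$ for $h>0$. Birkhoff's theorem \cite{birkhoff} states that a positive operator whose image has finite diameter in Hilbert's projective metric is a strict contraction of that metric. Applied to the strictly positive continuous functions, it gives the existence and uniqueness of $h_s$. We normalize $\max h_s=1$. Clearly $h_0=1$ and $\Lambda(0)=0$.

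Comparing a continuous $f>0$ with multiples of $h_s$ and iterating gives
\begin{equation}\label{e:cw}
\min(\mathcal{P}_sf/f)\le e^{\Lambda(s)}\le\max(\mathcal{P}_sf/f).
\end{equation}
Since $\ln J_\xi$ is bounded, \eqref{e:cw} shows that $\Lambda$ is Lipschitz.

For $s\ne t$ put $f=\sqrt{h_sh_t}$. The Cauchy--Schwarz inequality gives
\[
\mathcal{P}_{(s+t)/2}f\le e^{(\Lambda(s)+\Lambda(t))/2}f .
\]
Equality at any point would make $J_-^{t-s}\cdot(h_s/h_t)\circ K_-$ constant almost everywhere. Then $h_s/h_t$ would equal this constant outside $S_-$, and in particular on $R(S_-)$. This would force $r=1$ throughout $S_-$, which is false. So the inequality is strict everywhere, and \eqref{e:cw} gives strict convexity.

Now let $\phi$ have the probability density $p(\theta)=F(T(\theta))$, independently of $(U,\xi)$. Let $\tilde p$ be the density of $K_\xi(\phi)$. By \eqref{e:R}, the function $(a+b)(\tilde p-p)$ equals $-v\beta F$ on $(0,\alpha)$ and $u\beta F$ on $(\alpha,1)$. Since $F'=\beta F$, this says that $p'=(a+b)(\tilde p-p)$. The unique continuous periodic solution of this equation is the density of $K_\xi(\phi)+U$. Hence $K_\xi(\phi)+U$ has the same law as $\phi$. Integrating the eigenvalue equation against $\tilde p$ gives
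\[
(e^{\Lambda(s)}-1)\,\E\,h_s(K_\xi\phi)=\E\big[(J_\xi(\phi)^{-s}-1)\,h_s(K_\xi\phi)\big].
\]
For $|s|\le1$ the functions $h_s$ are uniformly Lipschitz and bounded below. Any limit point as $s\to0$ is a positive eigenfunction of $\mathcal{P}_0$, so $h_s\to1$ uniformly. Dividing by $s$ gives $\Lambda'(0)=-\E\ln J_\xi(\phi)$. Finally,
\begin{equation}\label{e:lam2}
(a+b)\,\E\ln J_\xi(\phi)=\int_{\Tl}^{\Tu}F\beta\ln r\,dT=\lambda .
\end{equation}
The last step is an integration by parts, using $(\ln r)'=\kappa(1/u+1/v)$. \done

\medskip
\emph{Proof of Proposition~\ref{p:sign}:}
(i) Let $T^*$ be the point of $[\Tl+\epsilon,\Tu-\epsilon]$ nearest to the solution of $r=1$. When $a=b$, the function $\beta$ is positive to the left of $T^*$ and negative to its right. Since $\ln r$ is increasing, \eqref{e:lam2} gives
\begin{equation}\label{e:bal}
\lambda<(F(\Tu)-F(\Tl))\ln r(T^*).
\end{equation}
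With $T_m=(\Tl+\Tu)/2$, we have
\[
\ln\frac{F(\Tu)}{F(\Tl)}=a\int_{\Tl}^{\Tu-\epsilon}\Big(\frac1{v(T)}-\frac1{u(2T_m-T)}\Big)dT .
\]
The difference $v(T)-u(2T_m-T)$ equals the constant $v(T_m)-u(T_m)$. So $F(\Tu)-F(\Tl)$ has the sign of $1-r(T_m)$. If $r(T^*)>1$, then $T^*=\Tl+\epsilon<T_m$ and $r(T_m)>1$. Likewise, $r(T^*)<1$ implies $r(T_m)<1$. In every case the right side of \eqref{e:bal} is at most zero.

(ii) Here $J_+=1$ and $J_-\ge1$, so $\mathcal{P}_11\le1$. By \eqref{e:cw}, $\Lambda(1)\le0$.

(iii) Outside the guard bands, $\beta\ln r=(a-br)(\ln r)/v$ has the sign of $\Psi_0$. The function $F$ is bounded above and below uniformly in $\epsilon$, and the guard bands contribute $O(\epsilon)$ to \eqref{e:lam2}. This settles the case $s=0$.

For $s>0$, define
\[
X=\frac{a(r^{-s}-1)}{v},\qquad Y=\frac{b(r^s-1)}{u},
\]
and $f(\theta)=\exp\int_{\Tl}^{T(\theta)}(X-Y)/2$. Then $f$ is Lipschitz and $f\circ K_\xi=f$. The exponential law satisfies $\E f(\theta+U)-f(\theta)=\E f'(\theta+U)/(a+b)$. Therefore
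\[
(\mathcal{P}_sf-f)(\theta)=\frac{\E\,H(\theta+U)}{a+b},
\]
where $H=f'+a(J_-^{-s}-1)f+b(J_+^{-s}-1)f$. Outside the guard bands, $H/f$ equals $v(X+Y)/2$ on $(0,\alpha)$ and $u(X+Y)/2$ on $(\alpha,1)$. Moreover,
\[
X+Y=(1-r^{-s})(b\,r^{1+s}-a)/v
\]
is bounded away from zero and has the sign of $-\Psi_s$. The guard bands contribute $O(\epsilon)$ to $\E H(\theta+U)$. By \eqref{e:cw}, $\Lambda(s)$ has the sign of $-\Psi_s$ for small $\epsilon$, and the claim follows from \eqref{e:nu} and convexity. \done

\medskip
The proofs of the theorems use one-step estimates for a fixed pair of loads $i,j$. One-step probabilities and expectations are conditional on $\mathcal{F}_n$. We drop the index $n$ and mark the next step by a prime. Put
\[
x=\theta_i-\theta_j,\qquad V_s=h_s(\theta_i)\|x\|^{-s}.
\]
Let $E_1$ and $E_2$ be the events that exactly one, respectively both, of $\theta_i+W$ and $\theta_j+W$ lie in $S_\xi$. Split the remaining event into $E_0$, on which $\chi_i=\chi_j$, and $E_*$, on which $\chi_i\ne\chi_j$. By \eqref{e:step}, $x'=x$ on $E_0$ and $x'=x\pm\Delta_\xi$ on $E_*$.

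\begin{lemma}\label{l:pair}
For sufficiently small $\eta$ the following hold, uniformly in the past.
\begin{enumerate}[(i)]
\item $\Prb(E_1\cup E_*)\le C\|x\|$, $\Prb(E_*)\le C\eta$ and $\Prb(E_0)\le1-c$.
\item Fix $s\in\mathbb{R}$. If $\|x\|>0$ is sufficiently small, then $\|x'\|\ge c\|x\|$ on $E_0\cup E_2$, and
\[
\E[V_s';E_0\cup E_2]=\big(e^{\Lambda(s)}+O(\|x\|+\sqrt\eta)\big)V_s .
\]
\item Fix $s\in(0,1)$. For $x\neq0$ and all $w\in\mathbb{T}$,
\begin{align*}
\E[\|x'+w\|^{-s};E_1]&\le C,\\
\E[\|x'+w\|^{-s};E_2]&\le C\|x\|^{-s}.
\end{align*}
\item Fix $y_1>0$. Then $\Prb(\|x'\|\le y_1)\ge c$, where $c$ and the bound on $\eta$ depend on $y_1$.
\end{enumerate}
\end{lemma}

\emph{Proof of Lemma~\ref{l:pair}:}
(i) On $E_1\cup E_*$, the shorter arc between $\theta_i$ and $\theta_j$, rotated by $W$ or by $W^+$, contains an endpoint of $S_\xi$. The first bound follows from Lemma~\ref{l:red}(i). On $E_*$, one of $\theta_i+U$ and $\theta_j+U$ is within $C\eta$ of $\theta_\xi$, which gives the second. For the third, $E_0$ fails when $\xi=-1$ and $\theta_i+U$ lies in the middle half of $S_-$.

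(ii) For small $\|x\|$, on $E_0\cup E_2$ we have
\[
\|x'\|=J_\xi(\theta_i+W)\,\|x\|\,(1+O(\|x\|)).
\]
By (i), $\|x\|^s\,\E[V_s';E_0\cup E_2]$ therefore equals
\[
\E[J_\xi(\theta_i+W)^{-s}h_s(\theta_i')]+O(\|x\|).
\]
Except with probability $O(\eta)$, the point $\theta_i+U$ is farther than $C\eta$ from the endpoints of $S_\xi$. In that case $\chi_i=0$, $J_\xi(\theta_i+W)=J_\xi(\theta_i+U)+O(\eta)$ and $\theta_i'=K_\xi(\theta_i+U)+O(\sqrt\eta)$. Since $h_s$ is Lipschitz, the last expectation is $(\mathcal{P}_sh_s)(\theta_i)+O(\sqrt\eta)$.

(iii) Let $f$ be a $C^1$ function on an interval of length at most $1$, with range of length at most $2$ and $|f'|\ge m$, where $0<m\le1$. The set $\{\|f\|\le y\}$ has measure at most $\min(1,Cy/m)$. Since $s<1$, this gives $\int\|f\|^{-s}\le Cm^{-s}$.

We apply this with the variable $\phi=\theta_i+W$, which has bounded density. On $E_1$ we may suppose by symmetry that $\phi\in S_\xi$. Then $x'=R\phi-\phi+x-\chi_j\Delta_\xi$. For each of the two values of $\chi_j$ this expression has derivative at most $-1$, and we add the two resulting bounds. On $E_2$ we have $x'=R\phi-R(\phi-\tilde x)$, where $\tilde x$ is one of the two representatives of $x$ in $(-1,1)$ and both arguments lie in the interval $S_\xi$. Since $R''\ge c$ there, the derivative has modulus at least $c\|x\|$.

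(iv) Label the loads so that $\theta_j=\theta_i+\|x\|$. On $[\theta_-,\alpha]$ the function $R\phi-\phi$ decreases from $\Delta_->1/2$ to $0$. Hence there is $\phi^*$ with $R\phi^*=\phi^*+\|x\|$. Both $\phi^*$ and $R\phi^*$ lie in a compact subinterval of $(\theta_-,1)$ that does not depend on $x$. The map $K_-$ is Lipschitz on $(\theta_-,1)$ and takes the same value at these two points. If $\xi=-1$ and $\theta_i+U$ is within a sufficiently small fixed distance of $\phi^*$, then $\chi_i=\chi_j=0$ and $\|x'\|\le y_1$. This event has probability bounded below. \done

\medskip
\emph{Proof of Theorem~\ref{t:sync}:}
Since $\Lambda'(0)>0$, there is $q\in(0,1)$ with $\Lambda(-q)<0$. Put $V=V_{-q}$, which is bounded. By Lemma~\ref{l:pair}(i),(ii),
\[
\E V'\le\big(e^{\Lambda(-q)}+C\|x\|^{1-q}+C\sqrt\eta\big)V .
\]
So there are $y_0>0$ and $\rho<1$ such that $\E V'\le\rho V$ whenever $\|x\|\le y_0$ and $\eta$ is small. This includes $x=0$, which is absorbing.

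The process $\rho^{-n}V^n$, stopped when $\|x^n\|$ first exceeds $y_0$, is thus a nonnegative supermartingale. If it starts from $\|x\|\le y_1$, it is ever stopped with probability at most $C(y_1/y_0)^q$. Choose $y_1$ so that this is at most $1/2$. When the process is never stopped it is almost surely bounded, so $\|x^n\|^q=O(\rho^n)$.

Together with Lemma~\ref{l:pair}(iv), this shows that the event $\{\sup_n\rho^{-n}\|x^n\|^q<\infty\}$ has conditional probability at least $c$ given any $\mathcal{F}_m$. By L\'evy's zero-one law it has probability one. There are finitely many pairs, so the theorem follows. \done

\medskip
\emph{Proof of Theorem~\ref{t:pairs}:}

\emph{Part 1: the lower bound.}
Divide $\mathbb{T}$ into $\lceil1/y\rceil$ equal arcs. The Cauchy--Schwarz inequality gives $\Pi_m(y)\ge y/2$, which settles the case $\nu=1$.

Otherwise take $s\in(\nu,1]$ with $s\le\nu+\zeta$, so that $\Lambda(s)>0$. For a fixed pair, put
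\[
\tilde V=h_s(\theta_i)\max(\|x\|,y)^{-s}.
\]
By Lemma~\ref{l:pair}(ii), there are $\rho>1$, $y_0>0$ and $C_1\ge1$ such that, for small $\eta$,
\begin{equation}\label{e:grow}
\E\tilde V'\ge\rho\tilde V\quad\text{if }C_1y\le\|x\|\le y_0 .
\end{equation}
Let $Z=(\tilde V-y_0^{-s})_+$. It vanishes for $\|x\|\ge y_0$ and never exceeds $y^{-s}$. In the range of \eqref{e:grow}, Jensen's inequality gives $\E Z'\ge(\rho\tilde V-y_0^{-s})_+\ge\rho Z$. Hence, in every state,
\begin{equation}\label{e:Z}
\E Z'\ge\rho Z-\rho\,y^{-s}\one_{\|x\|<C_1y}.
\end{equation}
Choose $y_1$ with $y_1^{-s}\min h_s\ge y_0^{-s}+1$. For $y\le y_1$, Lemma~\ref{l:pair}(iv) gives $\E Z^m\ge c$ for all $m\ge1$. Take expectations in \eqref{e:Z} and average over $m$. Since $Z$ is bounded, the telescoping term vanishes in the limit, and
\[
\liminf_{n\to\infty}\frac1n\sum_{m=1}^n\Prb(\|x^m\|<C_1y)\ge c\,y^s .
\]
Averaging over pairs and rescaling $y$ proves \eqref{e:pl} for small $y$. Larger $y$ follow by monotonicity.

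\emph{Part 2: the upper bound.}
There is nothing to prove if $\nu\le\zeta$. Otherwise put $s=\nu-\zeta\in(0,1)$, so that $\Lambda(s)<0$. On $E_*$ a pair at distance $\|\Delta_\xi\|$ can merge, so $V_s$ alone is not a Lyapunov function. We add to it
\[
Y=\sum_{(l,m)\in\mathbb{Z}^2\setminus\{0\}}\gamma^{|l|+|m|}\,\|x+l\Delta_-+m\Delta_+\|^{-s},
\]
where $\gamma\in(0,1/2]$ will be chosen below. The weights sum to at most $C\gamma$.

Use Lemma~\ref{l:pair}(ii) for small $\|x\|$, and Lemma~\ref{l:pair}(iii) for the remaining $x$. This gives $\rho<1$, independent of $\gamma$ and of small $\eta$, such that
\[
\E[V_s';E_0\cup E_2]\le\rho V_s+C .
\]
Parts (i) and (iii) of the same lemma give
\begin{align*}
\E[Y';E_0]&\le(1-c)Y,\\
\E[Y';E_2]&\le C\gamma V_s,\\
\E[V_s'+Y';E_1]&\le C,\\
\E[V_s'+Y';E_*]&\le C\eta\gamma^{-1}(V_s+Y).
\end{align*}
The last line holds because a shift of $x$ by $\pm\Delta_\xi$ changes each weight by a factor of at most $1/\gamma$. None of the constants depends on $\gamma$. Choose first $\gamma$ and then $\eta_0$ small. Adding the five inequalities yields
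\[
\E[V_s'+Y']\le\rho_1(V_s+Y)+C,\qquad \rho_1<1 .
\]
Since $s<1$, the function $V_s+Y$ is integrable in the phases. It is therefore finite at step $0$, for all pairs $i\ne j$, for almost all initial phases. Iterating gives
\begin{equation}\label{e:mom}
\limsup_{n\to\infty}\E\|\theta_i^n-\theta_j^n\|^{-s}\le C,\qquad i\ne j .
\end{equation}
Markov's inequality now gives \eqref{e:pu}, where the term $1/N$ accounts for the pairs with $i=j$. \done

\medskip
\emph{Proof of Theorem~\ref{t:var}:}
At any time in $Q_n$, the loads have been free for at least $\eta^{-1/2}-C$. Hence, for $0\le w\le U_{n+1}$,
\[
\omega(t_n+w/\eta)=\Omega_n(w)+O(e^{-c/\sqrt\eta}),
\]
where $\Omega_n$ is the $1$-periodic steady response to free loads with phases $\theta_j^n$. Put $Z_q=N^{-1}\sum_je^{2\pi\mathrm{i}q\theta_j^n}$. Parseval's identity gives
\begin{equation}\label{e:pars}
\|\Omega_n\|_2^2=\Gamma^2\sum_{q\ne0}|G(2\pi\mathrm{i}q\eta)|^2\,\frac{\sin^2(\pi q\alpha)}{\pi^2q^2}\,|Z_q|^2 .
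\end{equation}
The variable $U=U_{n+1}$ is exponential and independent of $\Omega_n$. So $\E\int_0^U\Omega_n^2\,dw/\E U=\E\,\Omega_n(U)^2$, which lies between two constant multiples of $\E\|\Omega_n\|_2^2$. It therefore suffices to prove the two bounds for the averages of $\E\|\Omega_n\|_2^2$.

\emph{Part 1: the upper bound.}
Assumption~\ref{a:grid} gives $|G(\mathrm{i}t)|^2\le Ct^2/(1+t^2)$. Poisson summation gives
\[
\sum_{q\in\mathbb{Z}}\frac{e^{2\pi\mathrm{i}qx}}{1+4\pi^2q^2\eta^2}=\frac1{2\eta}\sum_{m\in\mathbb{Z}}e^{-|x+m|/\eta}\le\frac C\eta\,e^{-\|x\|/\eta}.
\]
It follows from \eqref{e:pars} that
\[
\|\Omega_n\|_2^2\le\frac{C\eta}{N^2}\sum_{i,j}e^{-\|\theta_i^n-\theta_j^n\|/\eta}.
\]
This is at most $C\eta$, which suffices when $\nu\le\zeta$. Otherwise apply $e^{-t}\le t^{-s}$ and \eqref{e:mom}, with $s=\nu-\zeta$, to the terms with $i\ne j$.

\emph{Part 2: the lower bound.}
We must rule out that the switch-on steps of some loads cancel the switch-off steps of others. We may assume that $\zeta<1/4$, and we put $y=\eta^{1-\zeta}$. Let $\psi$ be a smooth probability density that is positive on $(-1,1)$ and zero elsewhere. On $\mathbb{T}$ define
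\[
\varrho_n(\theta)=\frac1{Ny}\sum_j\psi\Big(\frac{\theta-\theta_j^n}{y}\Big),\qquad D_n=\varrho_n-\varrho_n(\cdot+\alpha).
\]
Expanding the square shows that $\|\varrho_n\|_2^2\ge c\,\Pi_n(y)/y$. Also,
\[
\|D_n\|_2^2=4\sum_q\sin^2(\pi q\alpha)\,|\hat\psi(qy)|^2\,|Z_q|^2 .
\]
Since $G'(0)\ne0$, we have $|G(2\pi\mathrm{i}q\eta)|\ge c|q|\eta$ for $|q|\le c/\eta$. The terms with larger $|q|$ sum to $O(\eta)$, because $\hat\psi$ decays faster than any power. Thus \eqref{e:pars} gives
\begin{equation}\label{e:D}
\|\Omega_n\|_2^2\ge c\eta^2\big(\|D_n\|_2^2-C\eta\big).
\end{equation}

Fix a closed arc $I\subset(\alpha,1)$ of positive length with $I+\alpha\subset(\theta_-,\alpha)$ modulo $1$. Any such arc sufficiently close to $1$ will do. Suppose that $\xi_{n+1}=-1$ and that $\eta$ is small. By \eqref{e:step}, no phase $\theta_j^{n+1}$ lies in $(\theta_-+\sqrt\eta,\alpha)$, so $\varrho_{n+1}(\cdot+\alpha)$ vanishes on $I$. A load with $\theta_j^n+U+\sqrt\eta$ within $y$ of $I$ was off during the excursion, and so remained free. Consequently,
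\[
D_{n+1}(\theta)\ge\varrho_n(\theta-U-\sqrt\eta),\qquad\theta\in I .
\]
The density of $U$ modulo $1$ is bounded below, so
\[
\E\|D_{n+1}\|_2^2\ge c\,\E\|\varrho_n\|_2^2\ge c\,\E\,\Pi_n(y)/y .
\]
By \eqref{e:pl} and \eqref{e:D}, the lower limit of the averages of $\E\|\Omega_n\|_2^2$ is at least
\[
c\eta^2(c\,y^{\nu+\zeta-1}-C\eta)\ge c\,\eta^{1+\nu+2\zeta}.
\]
Replacing $\zeta$ by $\zeta/2$ completes the proof. \done

\medskip
\emph{Proof of Proposition~\ref{p:het}:}
The case $\nu=1$ is unchanged, so let $\nu<1$ and take $s$ as in Part~1 of the proof of Theorem~\ref{t:pairs}. The maps $K_\xi$ do not depend on $k$. For $\mu\le1$, the proof of Lemma~\ref{l:red} gives \eqref{e:step} for load $j$ with $W,W^+,\ell$ multiplied by $f_j$.

Fix a large $M$, and let $\|x\|$ be small with $\|x\|\ge M^2\mu$. Consider the event that $U\le M$ and that $\theta_i+U$ is farther than $C(\|x\|+\eta)$ from the endpoints of $S_\xi$. Its complement has probability $O(e^{-(a+b)M}+\|x\|+\eta)$. On this event the unequal speeds displace each phase by $O(M\mu)=O(\|x\|/M)$. Therefore
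\begin{align*}
\|x'\|&=J_\xi(\theta_i+U)\,\|x\|\,\big(1+O(\|x\|+\eta+1/M)\big),\\
\theta_i'&=K_\xi(\theta_i+U)+O(\|x\|+\sqrt\eta),
\end{align*}
with constants independent of $M$. For large $M$ and small $y_0$ and $\eta$, this gives \eqref{e:grow} for all $y\ge\mu$, with some $C_1\ge M^2$. The proof of Lemma~\ref{l:pair}(iv), restricted to $U\le1$, also applies when $\mu$ is small. The argument following \eqref{e:grow} then gives
\[
\liminf_{n\to\infty}\overline\Pi_n(C_1y)\ge c\,y^s,\qquad\mu\le y\le y_1 .
\]

Finally, divide $\mathbb{T}$ into $\lceil1/y\rceil$ equal arcs, containing $N_1,N_2,\dots$ loads. Each arc is within distance $C_1y$ of a bounded number of arcs. Hence $\Pi_m(C_1y)\le CN^{-2}\sum_lN_l^2\le C\,\Pi_m(y)$. This proves \eqref{e:pl} for $\mu\le y\le y_1$, and larger $y$ follow by monotonicity. \done

\end{document}
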